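# A Necessary and Sufficient Condition for the Convergence of ε-Sensitivity Analysis at a Degenerate Optimal Basis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ε-sensitivity analysis estimates the range of a cost perturbation from an interior solution of a linear program. Park, Kim, and Park stated that its characteristic region converges to that of an optimal basis under a condition on the scaling matrix, and treated simultaneous primal and dual degeneracy by an example. We show that their condition is insufficient, and we determine exactly when convergence holds along all sequences of interior solutions. The linear program is assumed to have an interior solution, and it may be degenerate in any way.

First, we prove that at every optimal solution the outermost limits of the endpoints give the exact range over which the primal solution stays optimal. Next, for an extreme dual optimal solution, we give a necessary and sufficient condition for convergence that can be tested in polynomial time. If it holds, the region converges to the exact range, which is also the region of every associated optimal basis, and the error at a finite endpoint is at most linear in the distance to the solution. If it fails, some endpoint has every value between zero and its exact value as a limit. Finally, if the dual solution is not required to be extreme, deciding convergence is coNP-hard.

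**Keywords:** Linear programming, Sensitivity analysis, Interior-point method, Optimal basis, Degeneracy

## 1. INTRODUCTION

The costs of a linear program are seldom known exactly, so one wants to know how far they can move before a computed solution ceases to be optimal. The simplex method answers this by a ratio test on an optimal basis. Under degeneracy the answer depends on the basis and may be only part of the true range, as Jansen *et al.* [4] emphasize. The range belonging to the solution itself is studied in positive sensitivity analysis [8].

For interior-point methods, Kim, Park, and Park [6] introduced ε-sensitivity analysis, which replaces the basis by a weighted least-squares problem. They proved that its region converges to the basis region at a primal and dual nondegenerate solution. Yıldırım and Todd [13, 14] studied a symmetric version of this region. They proved asymptotic agreement with the symmetrized optimal partition range under nondegeneracy and under a special type of degeneracy, and a weaker comparison in general. The optimal partition describes strictly complementary solutions. The primal-dual solution of a degenerate basis is never strictly complementary.

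Such bases were considered by Park, Kim, and Park [9]. Their main result, Theorem 5, states that the region converges to that of an optimal basis $B$ along any sequence of interior solutions that tends to the basic solution and satisfies

$$\text{(a)}\qquad \frac{\max_{j\notin B}x_j/s_j}{\min_{j\in B}x_j/s_j}\to0 .$$

They apply it under primal or dual nondegeneracy. Their proof shows that the coefficients of the inequalities defining the region converge. However, an inequality whose coefficients both tend to zero can still determine an endpoint. We shall see that this happens in their own first example, where the limit is $[-1/4,1/3]$ and the basis region is $[-2,1/3]$.

Our purpose is to replace that theorem by a necessary and sufficient condition covering every kind of degeneracy (Theorem 8). When the condition holds, convergence requires neither (a) nor centrality, and we obtain its rate. Under primal or dual nondegeneracy, the same condition identifies exactly the instances for which the statement of [9] is true (Corollary 9).

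Section 2 defines the regions and finds the outermost limits of their endpoints. Section 3 determines when degenerate indices can make an endpoint collapse to zero. Section 4 contains the main theorem and examples. Section 5 treats non-extreme dual solutions, and Section 6 concludes.

## 2. ε-SENSITIVITY ANALYSIS

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Put $V=\ker A$ and $L=V^\perp$. We omit $y$, so dual feasibility reads $s\in c+L$, $s\ge0$. A feasible pair with $x,s>0$ is an *interior solution*. We assume throughout that one exists and denote it by $(x^0,s^0)$.

The cost is perturbed to $c+\theta d$, where $d$ is arbitrary. In [9], $d$ is a unit vector $e_k$. We write $e$ for the vector of ones and $X,S,G$ for the diagonal matrices of $x,s,g$. For an index set $C$, $\mathbb R^C$ consists of the vectors of $\mathbb R^n$ that vanish outside $C$. For a subspace $U$, put $U[C]=U\cap\mathbb R^C$ and $U_C=\{u_C:u\in U\}$.

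**Definition 1. (Characteristic region)** *At an interior solution $(x,s)$, let $W=XS^{-1}$ and*

$$f=d-A^T(AWA^T)^{-1}AWd,\qquad g=S^{-1}f.$$

*The characteristic region of ε-sensitivity analysis is $R(x,s)=\{\theta:s+\theta f\ge0\}$.*

This is formula (7) of [9]. With $1/0=\infty$, the endpoints of $R$ are

$$\alpha=-1/\max\{0,g_1,\dots,g_n\},\qquad \beta=1/\max\{0,-g_1,\dots,-g_n\}. \tag{1}$$

Convergence of regions means convergence of their endpoints in $[-\infty,\infty]$. The vector $g$ is the unique solution of

$$Xg\in V,\qquad Sg\in d+L. \tag{2}$$

We use Dikin's formula [2] (see also [1]). For any matrix $A$ of full row rank and any positive diagonal $W$,

$$(AWA^T)^{-1}AWd=\sum_B\lambda_BA_B^{-T}d_B, \tag{3}$$

where $B$ runs over the bases, $\sum_B\lambda_B=1$, and $\lambda_B$ is proportional to $\det(A_B)^2\prod_{j\in B}W_{jj}$. In particular, $(AWA^T)^{-1}AW$ and $f$ are bounded independently of $W$ (see also [10]).

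Given an optimal solution $(x^*,s^*)$, put

$$P=\{j:x_j^*>0\},\quad N=\{j:s_j^*>0\},\quad T=\{j:x_j^*=s_j^*=0\},\quad Z=P\cup T.$$

An optimal basis $B$ is *associated* with this solution if $P\subseteq B\subseteq Z$. Its region is

$$R_B=\{\theta:s^*+\theta f^B\ge0\},\qquad f^B=d-A^TA_B^{-T}d_B.$$

The *exact range* $\Theta=\Theta(x^*)$ is the set of $\theta$ for which $x^*$ is optimal with cost $c+\theta d$. It is an interval with endpoints $\theta^-\le0\le\theta^+$. By duality, $\theta\in\Theta$ if and only if some nonnegative vector of $c+\theta d+L$ vanishes on $P$. Hence $R_B\subseteq\Theta$, with equality when $B=P$.

Limits as $(x,s)\to(x^*,s^*)$ are taken through interior solutions, and $\delta=\|x-x^*\|+\|s-s^*\|$. Constants in $O(\cdot)$ may depend on the data and on $(x^*,s^*)$. We shall often use the condition

$$\text{(H)}\qquad\text{there is } f^*\in d+L \text{ with } f^*_Z=0 .$$

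If $B$ is an associated basis, (H) says that $f^B_Z=0$, or equivalently that $0$ is an interior point of $R_B$.

**Lemma 1.** *Let $(x^*,s^*)$ be optimal and let $(x,s)\to(x^*,s^*)$.*

*(i) $g_N=O(1)$, $x^Tf=O(\delta)$, and $(x^*)^Tf=O(\delta)$.*

*(ii) If (H) holds, then $g_P=O(\delta)$.*

*(iii) If $g$ is bounded along some sequence, then (H) holds.*

**Proof.** (i) Since $f$ is bounded, so is $g_N$. As $s-s^*\in L$ and $Xg\in V$,

$$x^Tf=s^TXg=\sum_{j\in N}s_j^*x_jg_j=O(\delta).$$

The last estimate follows from the boundedness of $f$.

(ii) By (H), $f_Z$ lies in the row space of $A_Z$. If $A_Z=0$, then $g_Z=0$. Otherwise let $\tilde A$ consist of a maximal independent set of rows of $A_Z$, and put $v=Xg=Wf$. Then $v_Z$ is in the range of $W_Z\tilde A^T$, so

$$v_Z=W_Z\tilde A^T(\tilde AW_Z\tilde A^T)^{-1}\,\tilde Av_Z .$$

The matrix multiplying $\tilde Av_Z$ is bounded by (3), and $A_Zv_Z=-A_NX_Ng_N=O(\delta)$. Thus $v_Z=O(\delta)$, which gives $g_P=O(\delta)$.

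(iii) Along that sequence $f_Z=S_Zg_Z\to0$, so any limit point of $f$ serves as $f^*$. □

The fact that $x^Tf\to0$ is Theorem 3 of [9]. It shows that, for fixed $\epsilon>0$, adding the requirement $x^T(s+\theta f)\le\epsilon$ to Definition 1 changes none of the limits studied here.

The next lemma constructs a favorable approach to $x^*$. Its limit is a layered least-squares solution of the kind introduced by Vavasis and Ye [12], with layers chosen by a greedy rule. For an index set $J$, let

$$K_J=\{u\in V:u_j\ge0\text{ for }j\notin J\},\qquad \sigma_J(u)=\sum_{j\notin J}s_ju_j .$$

Thus $K_P$ is the cone of feasible directions at $x^*$.

**Lemma 2.** *Fix a dual feasible $s>0$ and a number $\gamma>0$, and suppose that $d^Tu\ge-\gamma\sigma_P(u)$ on $K_P$. Then there are feasible points $x(t)>0$, tending to $x^*$ as $t\downarrow0$, such that $g(x(t),s)$ converges to a vector $\bar g\ge-\gamma e$.*

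**Proof.** Start with $J_0=P$ and $\bar g_P=0$. We enlarge $J_i$ and define $\bar g$ on it, maintaining

$$\ell_i(u):=d^Tu-\sum_{j\in J_i}s_j\bar g_ju_j\ \ge\ -\gamma\sigma_{J_i}(u)\qquad(u\in K_{J_i}). \tag{4}$$

By (4), $\ell_i$ vanishes on $V[J_i]$. On $V$ it therefore depends only on the components outside $J_i$.

Suppose that $J_i$ is not the whole index set. The projection of $\{u\in K_{J_i}:\sigma_{J_i}(u)=1\}$ onto these components is a polytope. It is nonempty because $x^0-x^*$ is positive outside $P$. Let $u^{i+1}$ represent a vertex minimizing $\ell_i$, with value $\gamma_{i+1}\ge-\gamma$. Put $J_{i+1}=J_i\cup\operatorname{supp}u^{i+1}$, and set $\bar g_j=\gamma_{i+1}$ on $J_{i+1}\setminus J_i$. Since $u^{i+1}$ represents a vertex and is positive on $J_{i+1}\setminus J_i$,

$$V[J_{i+1}]=V[J_i]+\mathbb Ru^{i+1},\qquad K_{J_{i+1}}=K_{J_i}+\mathbb Ru^{i+1}. \tag{5}$$

The functional $\ell_{i+1}-\gamma_{i+1}\sigma_{J_{i+1}}=\ell_i-\gamma_{i+1}\sigma_{J_i}$ is nonnegative on $K_{J_i}$ and zero at $u^{i+1}$. Hence it is nonnegative on $K_{J_{i+1}}$, and (4) is maintained. When all indices have been included, (4) gives $S\bar g\in d+L$.

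Let $x(t)=x^*+\sum_{i\ge1} t^iu^i$, which is feasible and positive for small $t>0$. Since $s$ is fixed, $g(x(t),s)$ is bounded. Let $g'$ be a limit point, and put $z=S(g'-\bar g)\in L$. From $X^*g'\in V$ we get

$$0=z^TX^*g'=\sum_{j\in P}x_j^*s_j(g'_j)^2,$$

so $g'=\bar g$ on $J_0$.

Suppose that $g'=\bar g$ on $J_{i-1}$. Outside $J_{i-1}$, the components of $t^{-i}X(t)g\in V$ tend to $u^i_jg'_j$ along the chosen sequence. A projection of $V$ is closed, so these limits are the corresponding components of a vector of $V[J_i]$. By (5), $g'$ is constant on $J_i\setminus J_{i-1}$, and $z^Tu^i=0$ shows that the constant is $\gamma_i$. By induction, $g'=\bar g$. □

**Theorem 3.** *At every optimal solution $(x^*,s^*)$,*

$$\liminf_{(x,s)\to(x^*,s^*)}\alpha=\theta^-,\qquad \limsup_{(x,s)\to(x^*,s^*)}\beta=\theta^+ .$$

*The limits of each endpoint along sequences form an interval. In particular, if $R(x,s)$ has a limit, that limit is $\Theta$, and if $\Theta=\{0\}$, then $R(x,s)\to\{0\}$.*

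**Proof.** It suffices to treat $\beta$, since $d$ may be replaced by $-d$. If $0<\theta<\limsup\beta$, there is a sequence along which $s+\theta f\ge0$ and $f\to f'$. The vector $s^*+\theta f'\in c+\theta d+L$ is nonnegative, and it is orthogonal to $x^*$ by Lemma 1(i). Hence $\theta\le\theta^+$.

Conversely, let $0<\theta<\theta^+$. Then $(s^*+\theta d)^Tu\ge0$ on $K_P$. For $0<\tau<1$, take $s=(1-\tau)s^*+\tau s^0$. Since $s^*_P=0$ and $s^*\le s/(1-\tau)$, Lemma 2 applies with $\gamma=1/(\theta(1-\tau))$. It gives $\lim_{t\downarrow0}\beta(x(t),s)\ge\theta(1-\tau)$. Letting $\tau\downarrow0$ shows that $\limsup\beta\ge\theta$.

Finally, $\beta$ is continuous as a map into $[0,\infty]$, and the interior solutions in a ball form a convex set. Thus every value strictly between $\liminf\beta$ and $\limsup\beta$ is attained in every ball around $(x^*,s^*)$. □

## 3. ε-SENSITIVITY ANALYSIS AT DEGENERATE INDICES

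By (1), an endpoint can tend to zero exactly when $g$ is unbounded. Under (H), Lemma 1 shows that only indices in $T$ can be responsible. To decide whether they are, we first identify the groups of indices that behave as a single index. Put

$$\hat V=V+\mathbb Rx^0,\qquad \hat L=L+\mathbb Rc+\mathbb Rd,\qquad \Phi_C(u,z)=\sum_{j\in C}u_jz_j .$$

Let $\rho(C)$ be the rank of the bilinear form $\Phi_C$ on $\hat V\times\hat L$. This is a variant of the connectivity function of a matroid [7]. For $C\ne\emptyset$ we have $\rho(C)\ge1$, since $\Phi_C(x^0,s^0)>0$.

**Definition 2. (Block, inert set)** *An index set $C$ is a block if $\rho(C)=1$. It is inert if $\Phi_C$ vanishes on $V\times(L+\mathbb Rd)$.*

Thus the part of the duality gap carried by a block factors into a primal and a dual linear form. Every singleton is a block. An inert set is a separate subproblem that the perturbation does not affect. More precisely, the inert sets are the unions of those connected components $C$ of the column matroid of $A$ for which $d\perp V[C]$.

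**Definition 3. (Obstruction)** *An obstruction at $(x^*,s^*)$ is a maximal block $C$ that is contained in $T$, is contained in no inert set, and satisfies*

$$C=\{j:x'_j=0\}=\{j:s'_j=0\}$$

*for some primal feasible $x'$ and some dual feasible $s'$.*

Maximality here is with respect to inclusion among all blocks, including those not contained in $T$.

**Lemma 4.** *We have*

$$\rho(C)=\dim\hat V_C+\dim\hat L_C-|C|=|C|-\dim\hat V^\perp[C]-\dim\hat L^\perp[C]. \tag{6}$$

*The function $\rho$ is submodular, and the maximal blocks partition the index set. At every interior solution, $g$ is constant on each block and zero on each inert set.*

**Proof.** Identify subvectors on $C$ with vectors of $\mathbb R^C$. The orthogonal complement of $\hat L_C$ in $\mathbb R^C$ is $\hat L^\perp[C]$, and likewise for $\hat V$. Since $\hat L^\perp\subseteq V\subseteq\hat V$, the complement of $\hat L_C$ lies in $\hat V_C$. It is therefore the left kernel of the pairing between $\hat V_C$ and $\hat L_C$, which gives (6).

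The dimensions in the first expression are matrix rank functions, so $\rho$ is submodular. For intersecting blocks, $\rho(C\cup C')\le2-\rho(C\cap C')\le1$. Hence distinct maximal blocks are disjoint.

On a block, rank one gives $\Phi_C(x,s)\Phi_C(Xg,Sg)=\Phi_C(Xg,s)\Phi_C(x,Sg)$, that is,

$$\Big(\sum_{C}x_js_j\Big)\Big(\sum_{C}x_js_jg_j^2\Big)=\Big(\sum_{C}x_js_jg_j\Big)^2 .$$

This is equality in the Cauchy–Schwarz inequality, so $g_C$ is constant. On an inert set, $\Phi_C(Xg,Sg)=0$ gives $g_C=0$. □

The next two lemmas differentiate (2). Let $(x,s)$ be a feasible pair in which $x$ and $s$ have the same support $J$. Equip $\mathbb R^J$ with the inner product $\langle a,a'\rangle=\sum_jx_js_ja_ja'_j$. The subspaces

$$U_1=\{a\in\mathbb R^J:Xa\in V\},\qquad U_2=\{a\in\mathbb R^J:Sa\in L\}$$

are orthogonal. Let $\Pi$ be the orthogonal projection onto $U_1$. For $q\in\mathbb R^J$, the system

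$$Xg\in V,\qquad Sg\in q+L,\qquad g\in\mathbb R^J \tag{7}$$

is solvable exactly when $S^{-1}q\in U_1+U_2$, with the inverse taken on $J$. Its unique solution is then $\Pi S^{-1}q$.

For $\xi\in U_1$ and $\eta\in U_2$, the pair $(x+tX\xi,\ s+tS\eta)$ is feasible with the same support for small $|t|$. If (7) remains solvable, the projection formula shows that its solution is differentiable in $t$. At $t=0$ we obtain

$$\dot g+G\xi\in U_1,\qquad \dot g+G\eta\in U_2. \tag{8}$$

**Lemma 5.** *There is a dense set of interior solutions at which every nonempty level set $\{j:g_j=\gamma\}$ with $\gamma\ne0$ is a maximal block.*

**Proof.** The functions $g_j$ are rational in $(x,s)$. Hence there is a dense set of interior solutions at which two of them agree only if they agree identically. Fix such a solution and such a level set $C$. Here $U_1\oplus U_2=\mathbb R^n$, and every derivative $\dot g$ is constant on $C$.

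Let $E=\{a\in\mathbb R^C:\langle a,e\rangle=0\}$. Write $a\in E$ as $a^1+a^2$ with $a^i\in U_i$. By (8),

$$0=\langle a,\dot g\rangle=-\langle a^1,G\eta\rangle-\langle a^2,G\xi\rangle$$

for all $\xi\in U_1$ and $\eta\in U_2$. Thus $Ga^i\in U_i$. Since $Ga=\gamma a$, it follows that $Ga^i=\gamma a^i$, so $a^i\in\mathbb R^C$. Moreover, $\gamma\langle a^2,e\rangle=\langle a^2,g\rangle=0$, because $g\in U_1$. Consequently,

$$E=(E\cap U_1)\oplus(E\cap U_2).$$

If $a\in E\cap U_1$, then $Xa\in V$ is orthogonal to $s$ and $f$, so $Xa\in\hat L^\perp[C]$. If $a\in E\cap U_2$, then $Sa\in L$ is orthogonal to $x$, so $Sa\in\hat V^\perp[C]$. Since $\dim E=|C|-1$, (6) gives $\rho(C)\le1$. The block $C$ is maximal because $g$ is constant on blocks. □

**Lemma 6.** *Suppose that (H) holds and $C$ is an obstruction. Let $\Omega$ be the set of feasible pairs in which both zero sets equal $C$. Then $\Omega$ has a dense subset such that $\|g(x,s)\|\to\infty$ whenever interior solutions $(x,s)$ tend to a point of that subset.*

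**Proof.** Let $J$ be the complement of $C$. Replacing $d$ by $f^*$ changes neither $g$ nor the blocks and inert sets, so we may assume $d\in\mathbb R^J$. If $g$ is bounded along a sequence tending to a point of $\Omega$, then passing to the limit in (2) shows that (7) is solvable there with $q=d$. Thus, if the lemma is false, this system is solvable throughout a nonempty relatively open set $\Omega'\subseteq\Omega$.

At a point of $\Omega$, the vectors $x,s,d$ vanish on $C$. Hence $\hat V_C=V_C$ and $\hat L_C=L_C$, and (6) gives

$$\dim U_1+\dim U_2=(n-m-\dim V_C)+(m-\dim L_C)=|J|-1 .$$

Let $h\neq0$ be a normal to the hyperplane $U_1+U_2$ of $\mathbb R^J$. It can be chosen locally as a continuous function of the point. Shrink $\Omega'$ around a point where its support is largest, so that this support is a fixed nonempty set $M$. Put $J'=J\setminus M$ and $C'=C\cup M$.

For $q=d$, and for $q=e_l$ with $l\in J'$, system (7) is solvable throughout $\Omega'$. Denote its solution by $g^q$. Subtracting the relations in (8) shows that $\operatorname{diag}(g^q)$ maps $U_1+U_2$ into itself. This matrix is self-adjoint, so $h$ is an eigenvector. Therefore each of these vectors $g^q$ is constant on $M$. In particular, $\Pi e_l$ is constant on $M$ for $l\in J'$. We now fix a point of $\Omega'$ and distinguish two cases.

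*Case 1: one of these vectors $g^q$ is nonzero on $M$.* Put

$$E=\{a\in\mathbb R^M:\langle a,e\rangle=0\}=\{a\in\mathbb R^M:\langle a,g^q\rangle=0\}.$$

Since $g^q\in U_1$, we have $h\in E$. For $a\in E$ and $l\in J'$,

$$\langle\Pi a,e_l\rangle=\langle a,\Pi e_l\rangle=0,\qquad \langle\Pi a,g^q\rangle=\langle a,g^q\rangle=0 .$$

Thus $\Pi E\subseteq E$, and $E=E_1\oplus E_2\oplus\mathbb Rh$ with $E_i=E\cap U_i$. In particular, $\dim E_1+\dim E_2+2=|M|$.

If $a\in E_2+\mathbb Rh$, then $Sa\in V[J]^\perp=L+\mathbb R^C$. So some $z\in L$ agrees with $Sa$ on $J$. It is supported in $C'$ and satisfies $z^Tx=\langle a,e\rangle=0$, whence $z\in\hat V^\perp[C']$. The restriction of $\hat V^\perp[C']$ to $M$ has kernel $\hat V^\perp[C]$. Therefore

$$\dim\hat V^\perp[C']\ge\dim\hat V^\perp[C]+\dim E_2+1 .$$

Similarly, if $a\in E_1+\mathbb Rh$, some $u\in V$ agrees with $Xa$ on $J$. It satisfies $u^Ts=\langle a,e\rangle=0$ and $u^TSg^d=\langle a,g^d\rangle=0$, whence $u\in\hat L^\perp[C']$. Therefore

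$$\dim\hat L^\perp[C']\ge\dim\hat L^\perp[C]+\dim E_1+1 .$$

By (6), $\rho(C')\le\rho(C)=1$. This contradicts the maximality of $C$.

*Case 2: all these vectors $g^q$ vanish on $M$.* Then $\Pi$ preserves $\mathbb R^{J'}$, which lies in $U_1+U_2$. So $\mathbb R^{J'}$ is the sum of its intersections with $U_1$ and $U_2$. Counting dimensions gives $\mathbb R^{J'}=V[J']\oplus L[J']$.

For any $u\in V$, the part of $u$ on $J'$ is orthogonal to $L[J']$ and hence lies in $V$. Its remaining part $u'$, supported in $C'$, also lies in $V$. Now $u'$ is orthogonal to $L$, and also to $Sg^d\in d+L$, which vanishes on $C'$. Thus $C'$ is inert, contrary to Definition 3. □

**Theorem 7.** *At any optimal solution $(x^*,s^*)$, the following are equivalent.*

*(i) The vector $g$ is bounded on the interior solutions near $(x^*,s^*)$.*

*(ii) Condition (H) holds and there is no obstruction.*

*(iii) Condition (H) holds and, at every interior solution, each $g_j$ with $j\in T$ lies in the convex hull of $\{0\}\cup\{g_l:l\notin T\}$.*

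**Proof.** Suppose (i). Lemma 1(iii) gives (H). If $C$ were an obstruction, then $(x^*,s^*)$ would lie in the closure of $\Omega$, because $C\subseteq T$. Lemma 6 would then contradict (i).

Suppose (ii), and assume that (iii) fails. The failure persists under small changes of $(x,s)$, so it occurs at a point of the dense set of Lemma 5. There, either $\gamma=\max_jg_j>0$ or $\gamma=\min_jg_j<0$ is attained only in $T$. Its level set $C$ is a maximal block, and $C$ lies in no inert set by Lemma 4.

The vector $e-g/\gamma$ is nonnegative with zero set $C$. By (2), $x'=X(e-g/\gamma)$ is primal feasible with zero set $C$. Also

$$s''=S(e-g/\gamma)+f^*/\gamma\in c+L$$

vanishes on $C$ and is positive on $Z\setminus C$. For small $t>0$, the vector $s'=(1-t)s^*+ts''$ is dual feasible with zero set $C$. Thus $C$ is an obstruction, a contradiction.

Finally, (iii) implies (i) by Lemma 1. □

## 4. THE RELATIONSHIP WITH AN OPTIMAL BASIS UNDER ARBITRARY DEGENERACY

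The dual solution $s^*$ is extreme when $A_Z$ has rank $m$. This is true for the solution of every optimal basis, but the following theorem also allows $x^*$ to be non-extreme.

**Theorem 8.** *Let $(x^*,s^*)$ be an optimal solution with $s^*$ extreme. The following are equivalent.*

*(i) $R(x,s)$ has a limit as $(x,s)\to(x^*,s^*)$.*

*(ii) $R(x,s)\to\Theta$ along every sequence of interior solutions tending to $(x^*,s^*)$, and $R_B=\Theta$ for every associated optimal basis $B$.*

*(iii) Either $\Theta=\{0\}$, or (H) holds and there is no obstruction.*

*If these conditions hold, each finite endpoint of $\Theta$ is approached with error $O(\delta)$. At an infinite endpoint, the reciprocal of the corresponding endpoint of $R$ is $O(\delta)$.*

*If they fail, then $\theta^+>0$ and every value in $[0,\theta^+]$ is a limit of $\beta$ along some sequence, or $\theta^-<0$ and every value in $[\theta^-,0]$ is such a limit of $\alpha$.*

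*For rational $A,b,c,d,x^*,s^*$, condition (iii) can be decided in polynomial time.*

**Proof.** We begin with an observation. The range $\Theta$ is defined by $(c+\theta d)^Tu\ge0$, where $u$ runs over finitely many generators of $K_P$. Hence, if $\theta^+=0$, some generator has $c^Tu=0$ and $d^Tu<0$. This gives an optimal $x'$ with $d^Tx'<d^Tx^*$. If $\theta^-=0$, there is likewise an optimal $x'$ with $d^Tx'>d^Tx^*$.

*Suppose that (iii) holds.* If $\Theta=\{0\}$, then (ii) follows from Theorem 3 and $0\in R_B\subseteq\Theta$. For the rate, take an optimal $x'$ with $d^Tx'<d^Tx^*$. For $0\le\theta\in R(x,s)$, Lemma 1 gives

$$0\le(x')^T(s+\theta f)=(x^*)^T(s+\theta f)-\theta d^T(x^*-x')\le O(\delta)(1+\theta)-\theta d^T(x^*-x').$$

Thus $\beta=O(\delta)$, and similarly $\alpha=O(\delta)$.

Otherwise, Theorem 7 shows that $g$ is bounded, so $f_Z=O(\delta)$. Since $A_Z$ has rank $m$, restriction to $Z$ is injective on $L$. Hence $f-f^*=O(\delta)$. Together with Lemma 1, this gives

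$$g_j=f_j^*/s_j^*+O(\delta)\quad(j\in N),\qquad g_P=O(\delta).$$

By Theorem 7(iii), the indices in $T$ can be omitted from (1). Therefore $R(x,s)$ converges to $\{\theta:s^*+\theta f^*\ge0\}$ at the stated rate. This set equals $\Theta$ by Theorem 3. It equals $R_B$ for each associated basis, because $B\subseteq Z$ forces $f^B=f^*$. This proves (ii), which implies (i).

*Suppose that (iii) fails.* Then $\Theta\ne\{0\}$. If $\theta^-<0<\theta^+$, Theorem 7 shows that $g$ is unbounded. By (1), $\alpha$ or $\beta$ tends to zero along some sequence.

If exactly one endpoint of $\Theta$ is zero, take an optimal $x'$ with $d^Tx'\ne d^Tx^*$, and put

$$x^t=(1-t)x^*+tx',\qquad 0<t<1. \tag{9}$$

For $\theta\ne0$ the perturbed objective is nonconstant on this segment, so $\Theta(x^t)=\{0\}$. By Theorem 3, $R(x,s)\to\{0\}$ as $(x,s)\to(x^t,s^*)$. Letting $t\downarrow0$ and choosing a diagonal sequence, we obtain $R\to\{0\}$ along a sequence tending to $(x^*,s^*)$.

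In both cases, an endpoint whose exact value is nonzero has zero as a limit. Theorem 3 gives the asserted interval of limits, and (i) fails.

*The test.* The endpoints of $\Theta$ are found by two linear programs, and (H) is a linear system. Indices $i,j$ lie in the same maximal block exactly when $\min\{\rho(C):i,j\in C\}=1$. By Lemma 4, this is the minimization of an integer-valued submodular function computable in polynomial time, which takes polynomial time [3]. The inert sets are obtained from the components of the column matroid. Finally, for each of the at most $n$ maximal blocks, two linear programs decide whether the points $x',s'$ of Definition 3 exist. □

We next show that, in the two situations emphasized in [9], restricting the sequences by condition (a) does not weaken the criterion.

**Corollary 9.** *Let $B$ be an optimal basis with solution $(x^*,s^*)$, and suppose that it is primal nondegenerate ($B=P$) or dual nondegenerate ($B=Z$). Then $R(x,s)\to R_B$ along every sequence tending to $(x^*,s^*)$ and satisfying (a) if and only if condition (iii) of Theorem 8 holds.*

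**Proof.** Sufficiency is part of Theorem 8. Suppose that (iii) fails, and write $w_j=x_j/s_j$.

First assume (H). Then $0$ is interior to $R_B$ and there is an obstruction $C$. Take $(x',s')\in\Omega$. At the point $(1-t)(x^*,s^*)+t(x',s')\in\Omega$, the weights have orders $1/t$, $1$, and $t$ on $P$, $T\setminus C$, and $N$, respectively. Hence $w_j/w_i=O(t)$ for $i\in B\setminus C$ and $j\notin B\cup C$. Choose a point $(\tilde x,\tilde s)$ of the dense set of Lemma 6, within distance $t$ of this point, at which these estimates still hold. Approach it by

$$\big((1-\tau_1)\tilde x+\tau_1x^0,\ (1-\tau_2)\tilde s+\tau_2s^0\big),\qquad\tau_1,\tau_2\downarrow0 .$$

The weights on $C$ are proportional to $\tau_1/\tau_2$, and the others have positive finite limits. Let $\tau_1/\tau_2\to\infty$ if $B=Z$, and $\tau_1/\tau_2\to0$ if $B=P$. The ratio in (a) is then eventually $O(t)$, while $\|g\|\to\infty$. A diagonal sequence with $t\downarrow0$ satisfies (a), and its regions do not converge to $R_B$.

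If (H) fails, then $B\ne Z$. Thus $B=P$, and $R_B=\Theta\ne\{0\}$ has zero as an endpoint. With $x^t$ from (9), consider $(1-\tau)(x^t,s^*)+\tau(x^0,s^0)$. The ratio in (a) is $O(t+\tau)$, and $R\to\{0\}$ as $\tau\downarrow0$ for fixed $t$. A diagonal sequence again completes the proof. □

For example, consider problem (LP1) of [9], with $d=e_2$:

$$\begin{array}{ll}\min&4x_1+5x_2\\ \text{s.t.}&4x_1+3x_2-x_3=12,\\&2x_1+5x_2-x_4=10,\\&3x_1+4x_2-x_5=11,\qquad x\ge0 .\end{array}$$

Its optimal solution is $x^*=(15/7,8/7,0,0,0)$. Every feasible point and every vector of $V$ satisfies $u_3+u_4=2u_5$. For the dual nondegenerate basis $B^1=\{1,2,4\}$, the sequence used in [9] is

$$x=x^*+t(1,1,7,7,7),\qquad s=(5t,\ 2t,\ 1/7-t,\ t,\ 8/7-t).$$

It satisfies (a), so (3) gives $f\to f^{B^1}=(0,0,-3/7,0,4/7)$. Hence $g_3\to-3$ and $g_5\to1/2$, while $g_1,g_2\to0$ by Lemma 1. But $Xg\in V$ forces $g_4=2g_5-g_3\to4$. Consequently,

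$$R(x,s)\to[-1/4,\,1/3]\ne[-2,\,1/3]=R_{B^1}.$$

Thus Theorem 5 of [9] does not hold as stated.

For $B^2=\{1,2,5\}$, we have $s^*=(0,0,5/7,4/7,0)$ and $T=\{5\}$. There is no obstruction, since $x_5=0$ forces $x_3=0$. Hence $R(x,s)\to R_{B^2}=[-2,5]$ along every sequence tending to this solution.

Now add to (LP1) the column $A_6=A_1+A_2$ with cost $9$, and take $d=e_3$. The solution of $B^2$ becomes both primal and dual degenerate, with $T=\{5,6\}$, and (H) holds with $f^*=e_3$. As before, no obstruction contains $5$. None contains $6$, because $s_6=s_1+s_2$. So every sequence tending to this solution gives the basis region $[-5/7,\infty)$.

Primal nondegeneracy and (a) together are also insufficient. Take $c=0$, the constraint $x_1+x_2=1$, $d=e_2$, and $B=\{1\}$, so that $R_B=[0,\infty)$. For any $\kappa>0$, the solutions $x=(1-t,t)$, $s=(\kappa t,\kappa t)$ satisfy (a). They give $f=(-t,1-t)$ and $R\to[0,\kappa]$.

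Finally, blocks cannot be replaced by single indices in Definition 3. Minimize $x_4$ subject to $x_1+x_3+x_4=1$, $x_2-x_3+x_4=1$, and $x\ge0$, with $d=e_4$. At $x^*=(1,1,0,0)$, $s^*=e_4$, the set $T=\{3\}$ is the zero set of both $x'=(\frac12,\frac12,0,\frac12)$ and $s'=(1,1,0,3)$. However, $\{1,2,3\}$ is a block, because its form is $(u_1+u_3)(z_1+z_2)$. So there is no obstruction, and $R\to[-1,\infty)$.

## 5. ε-SENSITIVITY ANALYSIS AT A NON-EXTREME DUAL SOLUTION

Theorems 3 and 7 hold at all optimal solutions. The polynomial-time test of Theorem 8 has no such extension unless P = NP. The following reduction is in the spirit of Tunçel's hardness result for the norms of scaled projections [11].

**Theorem 10.** *Given rational data and a rational optimal solution $(x^*,s^*)$, it is coNP-hard to decide whether $R(x,s)$ has a limit at $(x^*,s^*)$. This holds even if $d$ is a unit vector, $x^*$ is the unique primal optimal solution, and $T=\emptyset$.*

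**Proof.** Deciding whether a digraph has a Hamiltonian cycle is NP-complete [5]. We may assume that the digraph is loopless and weakly connected, with $\nu\ge3$ nodes. Let $\Gamma$ be its node-arc incidence matrix with one row deleted. In nonnegative variables $x_0,p,q,r_1,r_2$, consider

$$\begin{array}{ll}\min&e^Tp+e^Tq+r_1+r_2\\ \text{s.t.}&\Gamma(p-q)=0,\\&x_0-e^T(p-q)-(\nu-1)(r_1-r_2)=1,\end{array}$$

and perturb the cost of $x_0$. The unique optimum has $x_0^*=1$ and all other components zero. It is strictly complementary to $s^*=c$. An interior solution is obtained by taking $p=q>0$, $r_1=r_2>0$, and a small negative multiplier for the last constraint.

Every vector of $d+L$ has the form

$$f_0=1-\kappa,\qquad f_p=-f_q=\kappa e-\Gamma^T\pi,\qquad f_{r_1}=-f_{r_2}=\kappa(\nu-1).$$

The choice $(\pi,\kappa)=(0,1)$ proves (H) and shows that $\theta^+\ge1/(\nu-1)$.

For the vector $f$ of Definition 1, Lemma 1 gives $g_0\to0$, so $\kappa\to1$. This vector minimizes $\sum_jw_jf_j^2$ over $d+L$. Hence $f_p=\kappa\phi$, where $\phi$ is the least-squares residual of $e$ with respect to $\Gamma^T$, with weight $w_{p_a}+w_{q_a}$ on arc $a$. All dual slacks other than $s_0$ tend to one. Therefore both $1/\beta$ and $-1/\alpha$ equal

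$$\max\{\nu-1,\|\phi\|_\infty\}+o(1). \tag{10}$$

By (3), $\phi$ is a convex combination of the residuals $\phi^B$ of the spanning trees $B$. The vector $\phi^B$ vanishes on $B$. For any other arc $a$, $\phi^B_a$ is the number of forward arcs minus the number of backward arcs on its fundamental cycle, traversed along $a$.

If there is no Hamiltonian cycle, then $\|\phi^B\|_\infty\le\nu-1$ for all $B$. By (10), the region converges.

If there is a Hamiltonian cycle, delete one of its arcs to obtain a tree $B$ with $\|\phi^B\|_\infty=\nu$. Take $p_a=q_a=t$ on $B$, $p_a=q_a=t^2$ elsewhere, and $r_1=r_2=t$. As $t\downarrow0$ and $s\to s^*$, (3) gives $\phi\to\phi^B$, so $\beta\to1/\nu<\theta^+$. By Theorem 3, the region has no limit. □

## 6. CONCLUSION

For linear programs with interior solutions, we determined when ε-sensitivity analysis converges to sensitivity analysis using an optimal basis independently of the sequence of approach. Apart from the case $\Theta=\{0\}$, this happens exactly when zero is interior to the basis region and there is no obstruction. The criterion covers primal, dual, and simultaneous degeneracy and can be tested in polynomial time. When it holds, the limit is the exact range. When it fails, some endpoint can approach any value between zero and its exact value.

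At non-extreme dual solutions, the descriptions of the outermost limits and of collapse to zero remain valid, but deciding convergence is coNP-hard. These results concern all sequences of interior solutions. The iterates of a particular algorithm may still give the basis region when the criterion fails.
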